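# Sharp Sample Size Thresholds for Likelihood Estimation of Multiple Dependent Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-layer Gaussian graphical model of Xie, Liu and Valdar writes the expression of $p$ genes in each of $K$ tissues as a systemic vector plus a tissue-specific vector. Both layers are estimated by likelihood, with an $\ell_1$ penalty on the off-diagonal precision entries. We ask how many individuals are needed for this criterion to be bounded. With one layer a single observation is enough, and the same has been asserted for two layers. We prove that the exact requirement is $n\ge Kp/(3K+1)$, for all positive tuning parameters. Below this size the criterion is unbounded for every data set, including the 1000-gene mouse data analyzed in the original paper. We also determine the sample size needed by the unpenalized likelihood when the graphs are known and decomposable. It is $p+2$ for chain networks, against 2 for a single chain, and it is NP-hard to compute even for forests. These values come from a formula for the maximum likelihood threshold of any linear image of a decomposable Gaussian model, which covers all decomposable models with hidden variables.

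### Keywords

Decomposable graph, Gaussian graphical model, graphical lasso, latent variable, maximum likelihood threshold

## 1 Introduction

Likelihood methods for Gaussian graphical models remain usable when variables outnumber observations, for two reasons. First, if the graph is known and decomposable, the likelihood is bounded once the sample size reaches the size of the largest clique (Buhl, 1993). Second, if the graph is unknown, an $\ell_1$ penalty on the off-diagonal precision entries gives a bounded criterion whenever the sample variances are positive (Lauritzen and Zwiernik, 2022, Theorem 8.7). In this paper we determine what replaces these two facts when the observations are sums of latent graphical layers.

The smallest sample size at which a likelihood is almost surely bounded is called the maximum likelihood threshold. For fully observed non-decomposable graphs it has been studied through matrix completion and rigidity (Gross and Sullivant, 2018; Blekherman and Sinn, 2019; Bernstein et al., 2024). Drton et al. (2019) determined it for path diagrams. Their formula shows that a connected covariance graph needs as many observations as it has variables, which is the closest precedent for the large thresholds found here. With latent variables, exact results are available for particular families, notably factor analysis (Robertson and Symons, 2007) and univariate Brownian motion on a tree, where one observation suffices (Truell et al., 2021). For penalized likelihood, Carter (2025) gives tail conditions on the penalty that govern existence for one fully observed precision matrix.

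Xie, Liu and Valdar (2016) model the expression of $p$ genes in $K$ tissues of one individual as
$$
Y_k=Z+X_k\qquad(k=1,\ldots,K).\tag{1}
$$
The systemic vector $Z$ and the category-specific vectors $X_k$ are independent and Gaussian, with sparse precision matrices $\Omega_0,\Omega_1,\ldots,\Omega_K$. Their estimator is defined as the maximizer of a penalized log-likelihood, and their Proposition 1 states that this function is bounded above for all $n$ and $p$.

We show that it is almost surely bounded if and only if $p\le(3+1/K)n$. The singularity exploits the lack of scale invariance of the penalty, a feature discussed for one layer by Carter et al. (2024). With one layer, the data fix the scale of every variable. In (1), the two summands for a gene can be arbitrarily large and still cancel. Such a gene acts as a latent factor whose loadings are almost free of penalty, and $n$ such genes reproduce the data exactly. The main work is to prove that no other way of degenerating is more efficient.

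We then turn to known graphs and give the exact threshold for every linear image of a decomposable model. The formula contains Buhl's value and the thresholds for factor analysis and Brownian motion trees. For model (1) it shows that cliques in different layers combine into singularities involving all the genes. Knowing the graphs can therefore leave the threshold of order $p$.

## 2 Methodology

### 2.1 Problem formulation

For a matrix $W$, let $\|W\|$ and $\|W\|_F$ be the spectral and Frobenius norms, $\phi_{\min}(W)$ the smallest eigenvalue, and $|W^-|_1$ the sum of the absolute off-diagonal entries. Block diagonal matrices are written $\{_d\,\cdot\}$. The positive constants $c$ and $C$ may depend on $n$, $p$, $K$ and the data, and may change between appearances. We allow any $K\ge1$.

Put $X_0=-Z$ and $Y_0=0$, so that $Y_k=X_k-X_0$ for $k=0,\ldots,K$. The parameter $\Omega=(\Omega_0,\ldots,\Omega_K)$ consists of positive definite matrices, and $\Sigma_k=\Omega_k^{-1}$. The stacked vector $(Y_1,\ldots,Y_K)$ has covariance $\Sigma_Y=\Omega_Y^{-1}$. Let $y_k$ be the $p\times n$ data matrix for tissue $k$, let $y_0=0$, and let $y$ be the stacked $Kp\times n$ matrix. Up to a constant, the log-likelihood is
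$$
\mathcal L(\Omega)=\frac n2\log\det\Omega_Y-\frac12Q(\Omega),\qquad Q(\Omega)=\operatorname{tr}(y^T\Omega_Yy).
$$
The criterion of Xie et al. (2016) is
$$
\mathcal P(\Omega)=\mathcal L(\Omega)-\lambda_1\sum_{k=1}^K|\Omega_k^-|_1-\lambda_2|\Omega_0^-|_1\qquad(\lambda_1,\lambda_2>0).\tag{2}
$$
We write $\mu(\Omega)=\sum_{k=0}^K|\Omega_k^-|_1$.

Let $A=\sum_{k=0}^K\Omega_k$. Integrating out $Z$, as in their Appendix A, gives
$$
\det\Omega_Y=\frac{\prod_{k=0}^K\det\Omega_k}{\det A},\qquad
Q(\Omega)=\min_{z\in\mathbb R^{p\times n}}\sum_{k=0}^K\operatorname{tr}\{(y_k-z)^T\Omega_k(y_k-z)\}.\tag{3}
$$
The minimum is attained at $z(\Omega)=A^{-1}\sum_k\Omega_ky_k$.

Means are taken to be zero. For centered data, $yy^T$ is the cross-product of a matrix with $n-1$ columns, and the results apply with $n-1$ in place of $n$.

### 2.2 The hub construction

Suppose that $p>n$. Choose any set $H$ of $n$ genes, called hubs, and let $O$ be the remaining genes. For large $t$, define
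$$
\Lambda_k=y_{k,O}(y_{k,H}+tI_n)^{-1},\qquad
\Omega_k(t)=\begin{pmatrix}tI_{p-n}&-t\Lambda_k\\-t\Lambda_k^T&t\Lambda_k^T\Lambda_k+t^{-2}I_n\end{pmatrix}\quad(k=0,\ldots,K),\tag{4}
$$
with the blocks ordered as $O,H$. The quadratic form of $\Omega_k(t)$ is $t\|u_O-\Lambda_ku_H\|^2+t^{-2}\|u_H\|^2$, so the matrix is positive definite. Since $\Lambda_k=O(t^{-1})$, all its off-diagonal entries are bounded.

Take $z_H=-tI_n$ and $z_O=0$ in (3). The first part of each quadratic form then vanishes, and
$$
Q\{\Omega(t)\}\le\sum_{k=0}^Kt^{-2}\|y_{k,H}+tI_n\|_F^2=O(1).
$$
Next, $\det\Omega_k(t)=t^{p-3n}$. The diagonal entries of $A$ equal $(K+1)t$ outside $H$ and are $O(t^{-1})$ on $H$, so Hadamard's inequality gives $\det A=O(t^{p-2n})$. By (3),
$$
\det\Omega_Y(t)\ge c\,t^{\delta},\qquad \delta=Kp-(3K+1)n.\tag{5}
$$
No assumption on $y$ has been used.

### 2.3 Linkages

Now suppose that the off-diagonal support of $\Omega_k$ is restricted to a known graph $\mathcal G_k$. A clique is a nonempty complete set of vertices, not necessarily maximal.

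A *linkage* is a finite tree with the following labels. Each node $a$ carries a layer $k_a\in\{0,\ldots,K\}$ and a clique $C_a$ of $\mathcal G_{k_a}$. Each edge $ab$ carries a gene in $C_a\cap C_b$, and no gene is carried by two edges. Let $U_k$ be the union of the cliques in layer $k$. The *weight* of the linkage is
$$
\sum_{k=0}^K|U_k|-\Big|\bigcup_{k=0}^KU_k\Big|,\tag{6}
$$
and $\tau(\mathcal G_0,\ldots,\mathcal G_K)$ denotes the largest weight.

For example, suppose that two layers contain the chain $1,2,\ldots,p$. Assigning the cliques $\{1\},\{1,2\},\{2,3\},\ldots,\{p-1,p\},\{p\}$ alternately to these layers gives a linkage of weight $p$.

## 3 Finite-sample properties

We use the following conditions.

*Condition* 1. The data matrix $y$ has a Lebesgue density.

*Condition* 2. The graphs $\mathcal G_0,\ldots,\mathcal G_K$ are decomposable.

Condition 1 holds for independent observations from (1), but it does not require the model to be correct. Proofs are given in the Appendices.

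**Theorem 3.1** (Threshold of the penalized likelihood). *Let $\delta=Kp-(3K+1)n$.*

*(a) If $\delta>0$, then for every $y$ there is a sequence of parameters along which $\mathcal L\to\infty$ and $\mu\to0$. Hence $\mathcal P$ is unbounded above.*

*(b) If $\delta\le0$ and Condition 1 holds, then almost surely there is a constant $C$ such that*
$$
\mathcal L(\Omega)\le C+\frac{nKp}{2}\log\{1+\mu(\Omega)\}
$$
*for all $\Omega$. Hence $\mathcal P$ is bounded above.*

*(c) If $\delta<0$ and Condition 1 holds, then almost surely $\Sigma_Y$ stays in a compact set of positive definite matrices on each upper level set of $\mathcal P$.*

Since $\Sigma_0+\Sigma_k$ is a diagonal block of $\Sigma_Y$, part (c) implies that a maximizing sequence has a subsequence along which all the $\Sigma_k$ converge. The limiting $\Sigma_Y$ is nonsingular. An individual layer may become singular, as is usual for variance components.

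The threshold is not specific to the $\ell_1$ norm. By (a) and (b), it is the same for every nonnegative function of the off-diagonal entries that is bounded near zero and eventually exceeds every multiple of $\log\mu$. This includes bridge, ridge and group lasso penalties.

Part (a) contradicts Property 1 in Proposition 1 of Xie et al. (2016). Their proof writes each $\Omega_k$ as a positive semidefinite matrix plus a diagonal matrix bounded away from zero. That step assumes a lower bound on $\phi_{\min}(\Omega_k)$, which fails in (4). It is enough to impose such a bound on one layer.

**Theorem 3.2** (Boundedness under one eigenvalue constraint). *Under Condition 1, for any $n\ge1$, any $l\in\{0,\ldots,K\}$ and any $\eta>0$, the criterion $\mathcal P$ is almost surely bounded above on $\{\Omega:\phi_{\min}(\Omega_l)\ge\eta\}$.*

For known graphs we work in a more general model. Let $X\in\mathbb R^N$ be centered Gaussian with precision matrix supported on a graph $\mathcal G$. We observe $n$ copies of $Y=BX$, where $B$ is a known $d\times N$ matrix of rank $d$ with row space $\mathcal R$.

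Call cliques $C_1,\ldots,C_m$ of $\mathcal G$, with repetition allowed, a *circuit family* if there are vectors $w_a\in\mathbb R^N$ supported in $C_a$ such that
$$
\sum_{a=1}^mc_aw_a\in\mathcal R\quad\Longleftrightarrow\quad c_1=\cdots=c_m.\tag{7}
$$
Its *contrast space* is $L=\{v\in\mathbb R^d:B^Tv\text{ is supported in }\bigcup_aC_a\}$. Let $\tau(\mathcal G,B)$ be the largest dimension of a contrast space.

**Theorem 3.3** (Linear images of decomposable models). *Assume Condition 1. If $n<\tau(\mathcal G,B)$, the likelihood of $Y=BX$ is almost surely unbounded. If $\mathcal G$ is decomposable and $n\ge\tau(\mathcal G,B)$, it is almost surely bounded, and $\Sigma_Y$ stays in a compact set of positive definite matrices on each upper level set.*

For model (1), condition (7) becomes purely combinatorial.

**Theorem 3.4** (Threshold for known graphs). *Under Condition 1, the likelihood of (1) restricted to $\mathcal G_0,\ldots,\mathcal G_K$ is almost surely unbounded if $n<\tau(\mathcal G_0,\ldots,\mathcal G_K)$. Under Conditions 1 and 2, it is almost surely bounded otherwise.*

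## 4 Examples

### 4.1 Chain and banded networks

**Corollary 4.1.** *Suppose that every layer joins genes $i\ne j$ exactly when $|i-j|\le b$, where $1\le b\le p-1$. The maximum likelihood threshold is*
$$
\sum_{k=0}^K\min\Big\{p,\;(b+1)\Big\lfloor\frac{p+1+k}{K+1}\Big\rfloor\Big\}-p.\tag{8}
$$
*In particular, it is $p+2$ for chains when $K\ge2$ and $p\ge4$, and it is $p\min(K,p)$ for complete graphs.*

For fixed $b>K$ and large $p$, formula (8) equals $Kp$, the threshold for a completely unstructured $\Sigma_Y$.

The value $p\min(K,p)$ is also the threshold when the graphs are unknown and the penalty is bounded. This covers the truncated $\ell_1$ and smoothly clipped absolute deviation penalties suggested as extensions by Xie et al. (2016).

### 4.2 Forests

Superimpose the layers, keeping the layer of each edge as a label. Let $\nu$ be the largest number of times that the label changes along a path with distinct vertices.

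**Corollary 4.2.** *If all the layers are forests and at least one has an edge, the threshold lies between $\nu+2$ and $\nu+4$. For each fixed $K\ge1$, deciding whether the threshold of given forests is at least a given integer is NP-complete.*

Each of these forests, observed on its own, has threshold at most 2.

### 4.3 Other latent structures

**Corollary 4.3.** *Consider a decomposable Gaussian graphical model in which some vertices are hidden. Form trees of cliques in which each edge carries a hidden vertex common to its two cliques, and no vertex is carried twice. The threshold is the largest number of observed vertices covered by such a tree.*

With no hidden vertices this is Buhl's theorem. For $d$ variables and $r$ factors it gives $\min(d,r+1)$.

A further example is a time-inhomogeneous state space model with $d\ge2$ scalar observations. With a scalar state, a tree of $m$ cliques covers at most $m+1$ vertices, at least $m-1$ of them hidden, and the threshold is 2. With a bivariate state, the first coordinate can join consecutive transition cliques and the second can attach the observations. The threshold is then $d$.

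Xie et al. (2016) note that tissues with a common developmental origin may be more closely related. One way to express this is by a lineage tree with leaves $0,\ldots,K$. Give each edge $e$ an independent $p$-variate Gaussian vector $X_e$ with unrestricted covariance, and let $Y_k$ be the sum of these vectors along the path from $0$ to $k$.

**Corollary 4.4.** *The threshold of the lineage model is $p(\ell-1)$, where $\ell$ is the largest number of leaves that span a subtree of maximum degree at most $p+1$.*

For $p=1$ this is the one-sample threshold of Truell et al. (2021). For a binary tree it rises to $Kp$ as soon as $p\ge2$.

## 5 Application to the mouse study design

Table 1 evaluates the thresholds at the dimensions used by Xie et al. (2016).

*Table 1. Smallest sample size giving an almost surely bounded criterion, with $K=4$ and known means.*

| Criterion | One observed layer | Two layers, $p=100$ | Two layers, $p=1000$ |
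|---|---|---|---|
| Off-diagonal $\ell_1$ penalty | 1 | 31 | 308 |
| No penalty, known chains | 2 | 102 | 1002 |
| No penalty, known bandwidth 2 | 3 | 203 | 2003 |
| No penalty, known bandwidth 4 | 5 | 400 | 4000 |
| No penalty, complete graphs | $p$ | 400 | 4000 |

Their simulations have $n=300$, so (2) is almost surely bounded at $p=100$ and always unbounded at $p=1000$. In their architecture (I), the four category-specific graphs contain a common chain. The construction for Corollary 4.1 on these four layers gives a linkage of weight $p+2$. At $p=1000$, the unpenalized likelihood is therefore almost surely unbounded even on the true graphs.

Their larger data analysis uses 1000 genes in four tissues of 301 mice. Centering leaves 300 degrees of freedom, so $\delta=100$. Theorem 3.1(a) holds for all data, so standardizing the genes does not help. Boundedness of (2) would require at least 309 mice, or at most 975 genes.

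These facts do not show that the reported networks are wrong. The graphical EM algorithm is a local method started from a moment estimate, and the asymptotic theorems in that paper do not use its Proposition 1. The starting value is, however, an essential part of the method. When $\delta>0$, the points (4) with large $t$ have a higher criterion than every parameter satisfying $\max_k\phi_{\min}(\Omega_k)\ge\eta$, by Theorem 3.2. An ascent algorithm started there never enters that region.

## 6 Discussion

The singularity of (2) can be removed in two simple ways. One is the constraint of Theorem 3.2, which keeps the M step convex. The other is to add a positive multiple of $\sum_{k\ge1}\operatorname{tr}\Omega_k$ to the penalty. This bounds the criterion for all data, by Hadamard's inequality and the relation $\Omega_Y\preceq\{_d\,\Omega_k\}_{k\ge1}$.

Two questions remain open. We have not shown that global maximization of (2) is consistent as soon as $n$ exceeds the threshold by a fixed factor. Also, for non-decomposable layers, Theorem 3.4 gives only a lower bound, together with an upper bound from any decomposable supergraphs.

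## Appendix A: Proofs of Theorems 3.1 and 3.2

Write $y_{kj}$ for row $j$ of $y_k$. For a map $\kappa$ from genes to $\{0,\ldots,K\}$, let
$$
\mathcal I=\{(k,j):k\ne\kappa(j)\},\qquad g_{kj}=y_{kj}-y_{\kappa(j)j}\quad\{(k,j)\in\mathcal I\}.
$$
For gene $j$, the $K$ rows $g_{kj}$ are obtained from $y_{1j},\ldots,y_{Kj}$ by an integer matrix $E_j$ with an integer inverse, so $\det E_j=\pm1$. Under Condition 1, almost surely,
$$
\text{for every }\kappa,\text{ any set of at most }n\text{ of the rows }g_{kj}\text{ is linearly independent.}\tag{A1}
$$

Let $s(\Omega)=Q(\Omega)+\mu(\Omega)$. Multiplying $\Omega$ by a positive scalar multiplies $s$ and $\Omega_Y$ by that scalar and leaves $z(\Omega)$ unchanged. Let $\sigma_1\ge\cdots\ge\sigma_n\ge0$ be the singular values of $z=z(\Omega)$, padded with zeros if $p<n$.

**Lemma A.1.** *Assume (A1). Every sequence of parameters with $s=1$ has a subsequence along which one of the following holds:*

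*(i) $\Omega_Y$ is bounded;*

*(ii) $\det\Omega_Y\to0$;*

*(iii) $\sigma_n\to\infty$ and $\det\Omega_Y=O(\sigma_n^\delta)$.*

*Proof.* Put $x_k=y_k-z$, with rows $x_{kj}$. Let $D_k$ be the diagonal part of $\Omega_k$, with entries $d_{kj}$. Let $\kappa(j)$ be a layer that maximizes $d_{kj}$. Write the singular value decomposition as $zv_a=\sigma_au_a$, where $v_1,\ldots,v_n$ is an orthonormal basis of $\mathbb R^n$.

Pass to a subsequence on which $\kappa$ is constant and each of $\sigma_a$, $d_{kj}$ and $d_{kj}/(1+\sigma_n)$ either is bounded or tends to infinity. Let $h$ be the number of divergent singular values. We may also assume that $v_a\to\bar v_a$ for all $a$, and that $(u_1,\ldots,u_h)\to\bar U$. The columns of $\bar U$ are orthonormal, so there is a set $H$ of $h$ genes for which the submatrix $\bar U_H$ is invertible.

*Step 1: large diagonal entries.* Since $Q\le1$, we have $\|\Omega_k^{1/2}x_k\|_F\le1$. The Cauchy–Schwarz inequality gives $|(\Omega_kx_kv_a)_j|\le d_{kj}^{1/2}$. Separate the diagonal term, and use $\mu\le1$ and $\|x_kv_a\|\le\sigma_a+C$, to obtain
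$$
|x_{kj}v_a|\le(\sigma_a+C)/d_{kj}+d_{kj}^{-1/2}.\tag{A2}
$$
Since $g_{kj}=x_{kj}-x_{\kappa(j)j}$ and $d_{\kappa(j)j}\ge d_{kj}$,
$$
|g_{kj}v_a|\le2(\sigma_a+C)/d_{kj}+2d_{kj}^{-1/2}.\tag{A3}
$$

Let $\mathcal B$ consist of the pairs $(k,j)\in\mathcal I$ with $d_{kj}\to\infty$. For $a\le h$ we have $x_{kj}v_a/\sigma_a\to-\bar U_{ja}$. Dividing (A2) by $\sigma_a$ therefore shows that
$$
\text{row }j\text{ of }\bar U\text{ is zero whenever }(k,j)\in\mathcal B.\tag{A4}
$$
Such a gene is not in $H$, so $|\mathcal B|\le K(p-h)$.

Let $\mathcal B_1\subseteq\mathcal B$ consist of the pairs with $d_{kj}/(1+\sigma_n)\to\infty$. For these pairs (A3) gives $g_{kj}\bar v_n=0$, so $|\mathcal B_1|\le n-1$ by (A1). Choose $\mathcal B_0$ with
$$
\mathcal B_1\subseteq\mathcal B_0\subseteq\mathcal B,\qquad|\mathcal B_0|=\min(n,|\mathcal B|).
$$
If $h<n$, then $\sigma_n$ is bounded and $\mathcal B_0=\mathcal B$. If $h=0$, then (A3) would give $g_{kj}=0$ for every pair in $\mathcal B$, so $\mathcal B$ is empty.

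*Step 2: two lower bounds on the covariance.* Let $M$ map $(X_0,\ldots,X_K)$ to the vector $T=(X_{kj}-X_{\kappa(j)j})_{(k,j)\in\mathcal I}$. Then $T$ is the image of $Y$ under the matrices $E_j$, so $\det\operatorname{var}(T)=\det\Sigma_Y$.

The positive definite matrix $D_k^{-1/2}\Omega_kD_k^{-1/2}$ has trace $p$, so $\Sigma_k\succeq p^{-1}D_k^{-1}$. Also $\Sigma_k\succeq x_kx_k^T$, because $\|\Omega_k^{1/2}x_k\|\le1$.

Let $\Delta$ be diagonal with entries $d_{kj}$, $(k,j)\in\mathcal I$, and let $G=M\{_d\,x_k\}$. The columns of $M$ indexed by $\mathcal I$ form an identity matrix, so
$$
\operatorname{var}(T)\succeq p^{-1}\Delta^{-1},\qquad\operatorname{var}(T)\succeq GG^T.\tag{A5}
$$
Thus $\operatorname{var}(T)\succeq(2p)^{-1}(\Delta^{-1}+GG^T)$. Expand the determinant of $\Delta^{-1}+GG^T$ in principal minors of $GG^T$. All terms are nonnegative, so for every set of rows $R\subseteq\mathcal I$,
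$$
\det\Sigma_Y\ge c\,\det(G_RG_R^T)\prod_{(k,j)\in\mathcal I\setminus R}d_{kj}^{-1}.\tag{A6}
$$

*Step 3: a large minor.* Let $\mathcal I_H$ be the $Kh$ pairs in $\mathcal I$ with $j\in H$. Take $R=\mathcal I_H\cup\mathcal B_0$, which is a disjoint union by (A4). We construct a bounded matrix $P$ with $|R|$ columns, each of the form $(c_0,\ldots,c_K)$ with $c_k\in\mathbb R^n$.

For $l=1,\ldots,K$ and $a\le h$, take $c_l=v_a$ and all other blocks zero. After division by $\sigma_a$, the image of this column under $G$ has $(k,j)$ entry tending to $-(E_j)_{kl}\bar U_{ja}$. On the rows $\mathcal I_H$, these limits form the invertible matrix $-\{_d\,E_j\}_{j\in H}(\bar U_H\otimes I_K)$. On the rows $\mathcal B_0$ they vanish, by (A4).

For the remaining columns take $c_0=\cdots=c_K=\xi$. The image under $G$ then has entries $g_{kj}\xi$. By (A1), we can choose $|\mathcal B_0|$ fixed vectors $\xi$ for which the block on the rows $\mathcal B_0$ is the identity.

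After the stated column scalings, $G_RP$ converges to an invertible block triangular matrix. Hence $|\det(G_RP)|\ge c(\sigma_1\cdots\sigma_h)^K$ eventually. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give $\det(G_RP)^2\le\det(G_RG_R^T)\det(P^TP)$. Substituting in (A6), and noting that $d_{kj}$ is bounded on $\mathcal I\setminus\mathcal B$, we obtain
$$
\det\Omega_Y\le C(\sigma_1\cdots\sigma_h)^{-2K}\prod_{(k,j)\in\mathcal B\setminus\mathcal B_0}d_{kj}.\tag{A7}
$$

*Step 4: conclusion.* If $h=0$, then $\Delta$ is bounded and (A5) gives (i). If $h>0$ and $\mathcal B_0=\mathcal B$, then (A7) gives (ii).

In the remaining case $h=n$ and $|\mathcal B_0|=n$. The product in (A7) then has at most $K(p-n)-n$ factors, each of which is $O(\sigma_n)$. Therefore
$$
\det\Omega_Y=O\big(\sigma_n^{-2Kn+K(p-n)-n}\big)=O(\sigma_n^{\delta}).\qquad\square
$$

*Proof of Theorem 3.1.* If $\delta>0$, then $p>n$ and Section 2.2 applies. For the parameters $\Omega(t)/\log t$, both $Q$ and $\mu$ tend to zero. By (5), their value of $\log\det\Omega_Y$ is at least $\delta\log t-Kp\log\log t-C$. This proves (a).

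Now assume (A1). By Lemma A.1, the ratio $\det\Omega_Y/(1+\|z\|)^{\max(\delta,0)}$ cannot tend to infinity along a sequence with $s=1$. By homogeneity,
$$
\det\Omega_Y\le Cs^{Kp}(1+\|z\|)^{\max(\delta,0)}\tag{A8}
$$
for all $\Omega$. If $\delta\le0$, the inequality $s\le(1+Q)(1+\mu)$ gives
$$
\mathcal L\le C+\frac{nKp}2\log(1+\mu)+\frac12\{nKp\log(1+Q)-Q\}.
$$
The last term is bounded above, which proves (b).

For (c), put $\varepsilon=\min(1/2,\lambda_1,\lambda_2)$. Then
$$
\mathcal P\le\frac n2\log\det(\Omega_Y/s)+\Big(\frac{nKp}2\log s-\varepsilon s\Big).\tag{A9}
$$
Both terms are bounded above, so on an upper level set both are also bounded below. There, $s$ stays in a compact subset of $(0,\infty)$ and $\det(\Omega_Y/s)$ is bounded away from zero.

Since $\delta<0$, alternatives (ii) and (iii) of Lemma A.1 are impossible for the parameters $\Omega/s$. Hence $\Omega_Y$ is bounded on the level set, with determinant bounded away from zero. $\square$

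*Proof of Theorem 3.2.* On the constrained set, (3) gives $\eta\|y_l-z\|_F^2\le s$. By (A8) and (A9), $\mathcal P\le C+C\log(1+s)-\varepsilon s$, which is bounded above. $\square$

## Appendix B: Proof of Theorem 3.3

*Unboundedness.* Fix a circuit family whose contrast space $L$ has dimension greater than $n$. Let $\mathcal W$ be the vector space of tuples $w=(w_a)$ with $w_a$ supported in $C_a$ and $\sum_aw_a\in\mathcal R$. The equation $B^Tv(w)=\sum_aw_a$ defines a linear map from $\mathcal W$ onto $L$.

For $w\in\mathcal W$, condition (7) says that the images of the $w_a$ in $\mathbb R^N/\mathcal R$ have the largest possible rank, $m-1$. The tuples satisfying (7) and $v(w)\ne0$ therefore form a nonempty Zariski open set $\mathcal W^\circ$.

We claim that for almost every $y$, some $w\in\mathcal W^\circ$ satisfies $y^Tv(w)=0$. Fix $w^0\in\mathcal W^\circ$ and put $v^0=v(w^0)$. Choose a linear right inverse $\psi:L\to\mathcal W$ of $v(\cdot)$ with $\psi(v^0)=w^0$. Let $\pi(y)$ be the orthogonal projection of $v^0$ on $L\cap\ker y^T$.

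The map $\pi$ is rational on the set where the projections of the columns of $y$ on $L$ are independent. Since $n<\dim L$, there is a $y$ whose columns are orthonormal vectors in $L$ perpendicular to $v^0$, and at this point $\pi(y)=v^0$. Hence $\psi\{\pi(y)\}\in\mathcal W^\circ$ outside a proper algebraic set, which proves the claim.

For such a $w$, the precision matrix $I+t\sum_aw_aw_a^T$ is supported on $\mathcal G$. As $t\to\infty$, its inverse decreases to the orthogonal projection $\Pi$ on the orthogonal complement of the $w_a$. Thus $\Sigma_Y$ decreases to $B\Pi B^T$.

By (7), the kernel of $B\Pi B^T$ is spanned by $v(w)$. It follows that $\det\Sigma_Y\to0$, and that $y=B\Pi\xi$ for some fixed matrix $\xi$. Since $\Sigma_Y\succeq(B\Pi)(B\Pi)^T$, we have $\operatorname{tr}(y^T\Omega_Yy)\le\|\xi\|_F^2$. The likelihood therefore diverges.

*Boundedness.* There are finitely many contrast spaces, each of dimension at most $n$. Almost surely, there is therefore a $\gamma>0$ such that
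$$
\|y^Tv\|^2\ge\gamma\|v\|^2\quad\text{for every }v\text{ in every contrast space.}\tag{B1}
$$

Cholesky factorization in a perfect elimination ordering of a decomposable graph creates no fill (Rose, 1970). The precision matrix of $X$ can thus be written $WW^T$, where $W$ is invertible and each of its columns $W_a$ is supported in a clique. Put $F=BW^{-T}$, so that $\Sigma_Y=FF^T$.

We use the standard device of a basis of maximal volume. Choose a set $I$ of $d$ columns that maximizes $|\det F_I|$. By Cramer's rule, all entries of $F_I^{-1}F$ are at most 1 in absolute value. Hence $F_IF_I^T\preceq\Sigma_Y\preceq dN\,F_IF_I^T$. Writing $v_i^T$ $(i\in I)$ for the rows of $F_I^{-1}$, we get
$$
(dN)^{-1}\sum_{i\in I}v_iv_i^T\preceq\Omega_Y\preceq\sum_{i\in I}v_iv_i^T.\tag{B2}
$$

Each $v_i$ lies in a contrast space. To see this, let $\beta=F^Tv_i$, and put $w_a=\beta_aW_a$ for the indices with $\beta_a\ne0$. Then $\sum_aw_a=B^Tv_i$. Suppose that $\sum_ac_aw_a=B^Tv$. The vector $F^Tv=W^{-1}B^Tv$ has entries $c_a\beta_a$ on the support of $\beta$ and is zero elsewhere. In particular it vanishes on $I\setminus\{i\}$. So $v$ is a multiple of $v_i$ and the $c_a$ are equal, which verifies (7).

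Combining (B1) and (B2) gives $\operatorname{tr}(y^T\Omega_Yy)\ge\gamma(dN)^{-1}\operatorname{tr}\Omega_Y$ throughout the model. Therefore
$$
2\mathcal L\le n\log\det\Omega_Y-\gamma(dN)^{-1}\operatorname{tr}\Omega_Y.
$$
The right side is bounded above and has compact upper level sets in the positive definite cone. $\square$

## Appendix C: Proofs of Theorem 3.4 and Corollary 4.3

The following lemma is a familiar linear algebra form of the selection of trees from hypergraphs studied by Lovász (1970). We include its short proof.

**Lemma C.1.** *Let $J_1,\ldots,J_q\subseteq\{1,\ldots,m\}$. There is a $q\times m$ matrix with row $j$ supported in $J_j$, and with kernel spanned by the vector of ones, if and only if there is a tree on $\{1,\ldots,m\}$ whose edges have distinct labels $j$, each edge having both ends in the corresponding $J_j$.*

*Proof.* Given the tree, let row $j$ be $e_a-e_b$ if the edge $ab$ has label $j$, and let the other rows be zero.

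Conversely, take $m-1$ independent rows of the matrix. Row $j$ sums to zero, so it is a linear combination of vectors $e_a-e_b$ with $a,b\in J_j$. By multilinearity of a nonzero minor, one such vector can be chosen for each row so that the $m-1$ choices are independent. The corresponding edges form a spanning tree. $\square$

For model (1), $\mathcal G$ is the disjoint union of the $\mathcal G_k$, and $\mathcal R=\{(u_0,\ldots,u_K):\sum_ku_k=0\}$. Each clique lies in one layer, so each $w_a$ can be regarded as a vector in $\mathbb R^p$. Condition (7) then says that the kernel of the $p\times m$ matrix $(w_1,\ldots,w_m)$ is spanned by the vector of ones.

By Lemma C.1 with $J_j=\{a:j\in C_a\}$, the circuit families are exactly the families of cliques that occur in linkages. A gene covered in $r\ge1$ layers contributes $r-1$ to the dimension of the contrast space, so this dimension is (6). Theorem 3.4 follows.

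For Corollary 4.3, $\mathcal R$ consists of the vectors that vanish at the hidden vertices. Apply Lemma C.1 with one row for each hidden vertex. The dimension of the contrast space is the number of observed vertices covered. $\square$

## Appendix D: Proof of Corollary 4.1

Put $r=b+1\ge2$. A linkage covering $u$ genes has at most $u+1$ nodes, so its weight is at most
$$
f(u)=\max\Big\{\sum_k\min(u,rm_k)-u:\ m_k\in\{0,1,\ldots\},\ \sum_km_k\le u+1\Big\}.
$$
Increasing both $u$ and $m_0$ by one raises $\min(u,rm_0)$ by at least one, so $f$ is nondecreasing. By concavity, $f(p)$ is attained when the $m_k$ sum to $p+1$ and are as equal as possible. Thus $f(p)$ equals (8).

To attain this bound, arrange nodes $0,\ldots,p$ in a path and label the edge from $j-1$ to $j$ by gene $j$. Put node $j$ in layer $j\bmod(K+1)$. Its clique must contain those of $j$ and $j+1$ that lie in $[1,p]$, so all genes are covered.

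Fix a layer $k$ with $m\ge1$ nodes $j_a=k+(a-1)(K+1)$, $a=1,\ldots,m$. It suffices to choose its cliques so that they cover $\min(p,rm)$ genes. We use intervals of $r$ integers, intersected with $[1,p]$.

If $r\ge K+1$, take left endpoints $\min\{1+(a-1)r,\max(1,j_a)\}$. These start at 1 and increase by at most $r$, so the intervals leave no gaps. Each contains its required genes, because $ar\ge j_a+1$ and $r\ge2$. The last reaches $\min(p,rm)$, because $j_m\ge p-K$.

If $r\le K$, take right endpoints $\rho_a=\max\{ar,\min(j_a+1,p)\}$. These increase by at least $r$, so the intervals are disjoint. Each contains its required genes, because $\rho_a-r+1\le\max(1,j_a)$. If $rm\le p$, all the intervals lie in $[1,p]$. Otherwise $\rho_m=mr$, which forces $\rho_a=ar$ for all $a$, and the intervals cover $[1,p]$. $\square$

## Appendix E: Proof of Corollary 4.2

Take a path with at least one edge and with $\nu$ changes of layer. At each end add a singleton clique, in a layer different from that of the end edge. This gives a linkage of weight $\nu+2$.

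For the upper bound, take a linkage of largest weight. Delete every gene that lies in only one clique, which affects neither the labels nor the weight. View the remaining cliques of sizes two and one as edges and half-edges on the set $U$ of covered genes.

The resulting multigraph is connected, has all degrees at least two, and has at most $|U|+1$ edges and half-edges in total. It is therefore one of the following:

- a path with a half-edge at each end;
- a cycle, possibly with a tail of any length, including zero, that ends in a half-edge;
- three internally disjoint paths with common ends;
- two cycles joined by a path, possibly of length zero.

In each case, removing at most two cliques leaves a path through all of $U$. If $|U|=1$, the weight is at most 1. Otherwise each removal lowers (6) by at most 2, and for the remaining path (6) counts the changes of layer. The weight is thus at most $\nu+4$.

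A linkage has at most $p+1$ nodes, so the decision problem is in NP. For hardness, consider a graph with $h\ge2$ vertices and $e$ edges. Deciding whether it has a Hamiltonian path between two specified vertices is NP-complete (Garey and Johnson, 1979).

Replace every edge by a path of five edges in layers $0,1,0,1,0$. To each specified vertex attach a pendant path of $4e+1$ edges, alternating between the two layers and starting in layer 0. Layer 0 is then a forest of stars and layer 1 is a matching. Leave any other layers empty.

If the Hamiltonian path exists, then $\nu\ge8e+4(h-1)$, and the threshold is at least $8e+4h-2$. Suppose that it does not exist. A path using edges of both pendant paths then has at most $8e+4(h-2)$ changes, and any other path has at most $8e$. The threshold is then at most $8e+4h-4$. $\square$

## Appendix F: Proof of Corollary 4.4

Orient the lineage tree away from leaf 0. Then $\mathcal G$ is a disjoint union of complete graphs, one for each edge, and $\mathcal R$ is the space of $\mathbb R^p$-valued flows that are conserved at internal nodes.

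Take a circuit family with a nonzero contrast space, and take $w\in\mathcal W^\circ$ as in Appendix B. By (7) and $v(w)\ne0$, the $w_a$ are linearly independent. Summing those that belong to the same edge gives a flow $(w_e)$ that is nonzero on exactly the set $S$ of edges used by the family. Moreover, $(c_ew_e)_{e\in S}$ is a flow only when the $c_e$ are equal.

The set $S$ is connected, since otherwise its components could be rescaled separately. By conservation, its leaves are leaves of the lineage tree. An internal node of degree $r$ in $S$ imposes at most $\min(r-1,p)$ independent equations on the $c_e$. We need $|S|-1$ equations in all, and the values $r-1$ sum to exactly $|S|-1$. So every degree is at most $p+1$.

If $S$ has $\ell'$ leaves, the flows supported on $S$ form a space of dimension $p(\ell'-1)$. This proves the upper bound.

Conversely, take a subtree spanned by $\ell$ leaves with all degrees at most $p+1$. Send a nonzero vector from one leaf, and at each node of degree $r$ split the arriving vector into $r-1$ linearly independent summands. Conservation then forces equal multipliers at every node. The full cliques on the edges of this subtree therefore form a circuit family, with a contrast space of dimension $p(\ell-1)$. $\square$
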